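# Sharp Regret Bounds for Bootstrapped Policy Gradient with Batch Size One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tutoring agent must find a suitably hard question in a large bank after seeing only a few answers. Zhang and Goh designed bootstrapped policy gradient (BPG) for this task. Their surrogate policy gradient theorem is asymptotic and assumes exact gradients. This paper extends it to random scores and arbitrary step sizes, with an exact convergence criterion and a finite-time bound. For noise-free difficulty adaptation with $A$ questions, horizon $T$ and any step size $\alpha$, we show that BPG with batch size one has worst-case regret

$$\Theta\Big(\min\{T,\log A\}+\frac A\alpha\log\Big(1+\frac{\alpha T}{A}\Big)\Big).$$

A horizon logarithmic in $A$ therefore suffices. The upper bound extends to general prior knowledge, at the price of one combinatorial parameter. With noisy grades, we prove convergence with high probability and show that almost sure convergence can fail for every bounded deterministic step-size schedule.

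## KEYWORDS

Policy Gradient; Multi-armed Bandit; Regret; Difficulty Adaptation

## 1 INTRODUCTION

An online course may hold thousands of questions, while each student answers a few dozen. A system that adapts difficulty must therefore learn about questions it never presents. BPG [11] uses a difficulty ranking to do so. After each answer it raises the total probability of a set of better questions and lowers that of a set of worse ones.

The guarantee for BPG is Theorem 3.1 of Zhang and Goh [11]. It says that a softmax policy following a surrogate gradient converges to the target actions if they always have the highest score. It gives no rate and does not treat sampled updates. Thus it does not cover the intended use of BPG, which is batch size one with $T\ll A$.

Later work has developed the theory of ordinary softmax policy gradient, where the scores are fixed mean rewards. With exact gradients, a uniform start and step size $2/5$, Mei et al. [8] bound the regret by $\min\{A\sqrt{5T},\,5A^2\log T+1\}$. Liu et al. [7] obtain an $O(1/t)$ rate for every constant step size. With sampled gradients and a unique best action, convergence is almost sure for every constant step size [9]. Lattimore [6] proves regret $O(A\log A\log T/\alpha)$ when $\alpha$ is small relative to the squared minimum gap. These results do not apply to BPG, whose scores depend on the policy and are unbounded. They also give no guarantee when $T\ll A$. Logarithmic dependence on $A$ is known for dedicated search procedures on ordered actions [3, 5]. To our knowledge it has not been proved for BPG.

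Our contribution has three parts. First, we strengthen the surrogate policy gradient theorem to an exact criterion and a regret bound with no dependence on reward gaps. Even in the setting of [8], this improves the regret to $O(A\log(1+T/A))$. Second, we bound the regret of BPG with batch size one for general better and worse sets, and prove a matching lower bound for difficulty adaptation. Third, we give positive and negative results for noisy grades.

## 2 BACKGROUND

### 2.1 Problem Formulation

The action set $\mathcal A=\{1,\dots,A\}$ has a nonempty proper subset $\mathcal A_*$ of *targets*. A *cost* is a function $c:\mathcal A\to[0,1]$ that vanishes on the targets. In round $t\ge0$ the agent draws $a_t$ from the policy $\pi_t(a)\propto e^{w_t(a)}$. As in the proof and the algorithm of [11], the weights are the parameters and $w_0=0$. The expected cost and the regret are

$$\rho_t=\sum_a\pi_t(a)c(a),\qquad R_T=\mathbb E\sum_{t<T}\rho_t .$$

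We write $\mathbb E_t$ for expectation given the history before round $t$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. For a constant step size $\alpha$, put

$$B=A/\alpha,\qquad \Lambda=\min\{T,\log A\}+B\log(1+T/B).$$

In *difficulty adaptation*, the questions are numbered from easiest to hardest. Each presentation of question $a$ returns an independent grade in $[0,1]$ with mean $\bar g_a$, where $\bar g_1\ge\dots\ge\bar g_A$. Given a desired grade $G$, the targets are the questions with $\bar g_a=G$, and $c(a)=|\bar g_a-G|$. The problem is *noise-free* if every grade equals its mean. This is the case analyzed in [11].

### 2.2 Surrogate Policy Gradient

Given scores $F_t\in\mathbb R^A$ and step sizes $\alpha_t>0$, a step along $\sum_bF_t(b)\nabla\pi_t(b)$ is

$$w_{t+1}(a)=w_t(a)+\alpha_t\pi_t(a)\Big(F_t(a)-\sum_b\pi_t(b)F_t(b)\Big).\tag{1}$$

Zhang and Goh take $F_t=f_{w_t}$ for a fixed score function $f$. At finite weights their **condition C.1** says that the targets share one score, which strictly exceeds every other score. Their conclusion is $\pi_t(\mathcal A_*)\to1$.

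## 3 SAMPLE EFFICIENT SURROGATE GRADIENT

### 3.1 Motivation

Condition C.1 does not control the size of an update, and without continuity it does not imply convergence. Take two actions, target $1$ and $\alpha_t=1$. Let $f_w(2)=0$ and $f_w(1)=|1-w(1)|$, except that $f_w(1)=1$ when $w(1)=1$. Then C.1 holds, but $-w_t(2)=w_t(1)<1$ for all $t$.

To see what drives progress, suppose that every target $j$ maximizes $F_t$. Define the *gap* and the *advantage* by

$$D_t(a)=F_t(j)-F_t(a),\qquad H_t=\sum_a\pi_t(a)D_t(a).$$

The increment of $w_t(a)$ in (1) is $\alpha_t\pi_t(a)(H_t-D_t(a))$. Hence $w_t(j)-w_t(a)$ increases by

$$\alpha_t\pi_t(j)\big[(1-o)H_t+o\,D_t(a)\big],\qquad o=\pi_t(a)/\pi_t(j).\tag{2}$$

Forms of this identity appear in [6, 11]. When $o\le1$, the bracket is a convex combination, so it is at least the *margin*

$$m_t(a)=\min\{1,H_t,D_t(a)\}.$$

We use margins in place of smoothness, which lets us treat unbounded scores and large steps.

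### 3.2 Bootstrapped Policy Gradient

BPG assigns to each non-target $a$ a better set $\mathcal X_a^+$ and a worse set $\mathcal X_a^-$. A draw comes with a weight $y_t\ge0$, which is the absolute reward in [11] and is zero at a target. The update direction is $y_t\big(\nabla\log\pi_t(\mathcal X^+_{a_t})-\nabla\log\pi_t(\mathcal X^-_{a_t})\big)$. This is (1) with

$$F_t(b)=y_t\left(\frac{\mathbf 1[b\in\mathcal X^+_{a_t}]}{\pi_t(\mathcal X^+_{a_t})}-\frac{\mathbf 1[b\in\mathcal X^-_{a_t}]}{\pi_t(\mathcal X^-_{a_t})}\right).$$

A term with an empty set is omitted.

We call the sets *sound* if each $\mathcal X_a^+$ contains all targets and is disjoint from $\mathcal X_a^-\cup\{a\}$. A sound better set may still contain many actions that are worse than $a$. With sound sets, the targets maximize $F_t$ in every sample. If the worse set is nonempty, then $F_t$ has mean zero under $\pi_t$. In that case $H_t=y_t/\pi_t(\mathcal X^+_{a_t})$, and $D_t(b)\ge H_t$ outside the better set. Thus

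$$H_t\ge y_t,\qquad m_t(b)\ge\min\{1,y_t\}\,\mathbf 1[b\notin\mathcal X_{a_t}^+].\tag{3}$$

Say that two non-targets *recommend each other* if each lies in the other's better set. The *circularity* $\kappa\ge1$ is the largest size of a set of non-targets that pairwise recommend each other.

### 3.3 Convergence Analysis

The scores may now be random and may depend on the whole history. **Condition C.2** has two parts, required for all $t$:

1. Every target maximizes $F_t$.
2. $\sum_a\pi_t(a)c(a)\,\mathbb E_t[m_t(a)]\ge\rho_t^2/K$, for a constant $K\ge1$.

**Theorem 3.1 (Finite-time surrogate policy gradient theorem).** *Assume C.2(1).*

*(a) For any positive step sizes and on every sample path, $\pi_t(\mathcal A_*)$ is nondecreasing. It tends to $1$ if and only if $\sum_t\alpha_tH_t=\infty$ and each non-target $a$ has $D_t(a)>0$ for some $t$.*

*(b) If C.2(2) also holds and $\alpha_t=\alpha>0$, then for every $\varepsilon\in(0,1]$,*

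$$\mathbb E\sum_{t=0}^\infty\rho_t\,\mathbf 1[\rho_t>\varepsilon]\le K\Big(\log\frac{eA}{\varepsilon}+B\log\frac e\varepsilon\Big).\tag{4}$$

*In particular, $\rho_t\to0$ almost surely, and $R_T=O(K\Lambda)$ whenever $\alpha\le A$.*

The proof is in Appendix A.

Part (a) recovers the theorem of [11] for continuous $f$, with any step sizes whose sum diverges. Indeed, if $\sum_t\alpha_tH_t$ were finite, the weights would be bounded (Appendix A). Continuity and C.1 would then bound $H_t$ away from zero, a contradiction.

Part (b) holds with $K=4/3$ whenever $D_t(a)\ge c(a)$ for all $a$. In that case $m_t(a)\ge\min\{\rho_t,c(a)\}$, and C.2(2) follows from $x\min\{\rho,x\}\ge\rho x-\rho^2/4$. Exact policy gradient with rewards in $[0,1]$ is the case $D_t=c$. Taking $\alpha=2/5$ gives the bound $O(A\log(1+T/A))$ stated in the introduction.

We next verify C.2 for single BPG samples.

**Theorem 3.2 (Batch size one).** *Let the sets be sound with circularity $\kappa$, and let $\mathcal X_a^-\ne\emptyset$ whenever $c(a)>0$.*

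*(a) If $\mathbb E_t[\min\{1,y_t\}\mid a_t]\ge c(a_t)$, then C.2 holds with $K=2\kappa$. The same is true for mini-batch averages and for the exact BPG gradient.*

*(b) If $y_t\ge c(a_t)$, then BPG with batch size one has $R_T=O(\kappa\Lambda)$ for every $\alpha>0$.*

*Proof.* Join two non-targets by an edge if they recommend each other. This graph has clique number $\kappa$. The Motzkin–Straus theorem [10] states that, for nonnegative $x$, the sum of $x_ax_b$ over ordered adjacent pairs is at most $(1-1/\kappa)(\sum_ax_a)^2$.

Take $x_a=\pi_t(a)c(a)$. The non-adjacent ordered pairs, including those with $a=b$, then carry weight at least $\rho_t^2/\kappa$. Each such pair has $b\notin\mathcal X_a^+$ or $a\notin\mathcal X_b^+$. By (3) and symmetry,

$$\sum_bx_b\,\mathbb E_t[m_t(b)]\ge\sum_{a,b\notin\mathcal A_*}x_ax_b\,\mathbf 1[b\notin\mathcal X_a^+]\ge\frac{\rho_t^2}{2\kappa}.$$

Averaging scores preserves C.2(1), and the margin is concave in the scores. This proves (a). For $\alpha\le A$, part (b) follows from Theorem 3.1. Appendix C treats $\alpha>A$. ∎

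Angluin and Dohrn [1] use a similar pairwise symmetrization for learning from random counterexamples.

## 4 DIFFICULTY ADAPTATION

Let $\mathcal L_a=\{b:b<a\}$ and $\mathcal U_a=\{b:b>a\}$. At the two ends we replace the empty set by the question itself, so $\mathcal L_1=\{1\}$ and $\mathcal U_A=\{A\}$. Apart from this convention, Table 1 is the algorithm of [11]. The original convention is treated at the end of this section.

**Table 1: BPG for difficulty adaptation, started from $w_0=0$**

| Step | Round $t$ |
|---|---|
| 1 | Draw $a_t\sim\pi_t$ and observe the grade $g_t$. |
| 2 | Set $\xi_t=(g_t-G)\big(\pi_t(\cdot\mid\mathcal U_{a_t})-\pi_t(\cdot\mid\mathcal L_{a_t})\big)$. |
| 3 | Set $w_{t+1}=w_t+\alpha_t\xi_t$. |

**Theorem 4.1 (Worst-case regret).** *Let $A\ge2$, $T\ge1$ and $\alpha_t=\alpha>0$. On every noise-free problem, Table 1 satisfies $\pi_t(\mathcal A_*)\to1$ almost surely. The supremum of $R_T$ over these problems is $\Theta(\Lambda)$.*

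*Proof.* A question that is too easy has better set $\mathcal U_a$ and worse set $\mathcal L_a$. The roles are reversed for one that is too hard. These sets are sound, and $y_t=c(a_t)$. Two questions on the same side of the targets cannot recommend each other, so $\kappa\le2$. Theorems 3.1 and 3.2 give convergence and the upper bound.

For the lower bound, take $G=1/2$. We treat the two terms of $\Lambda$ separately.

*First term.* Choose a single target uniformly at random, with grade $1$ below it and $0$ above it. Put $n=\min\{T,\lfloor\log_2(1+A/2)\rfloor\}$ and fix the agent's randomness. Until it hits the target, the agent receives binary feedback, so it follows a binary decision tree. The first $n$ levels contain at most $2^n-1\le A/2$ questions. With probability at least $1/2$, the first $n$ draws therefore all miss. Some choice of target gives $R_T\ge n/4$.

*Second term.* Give the first $M=\lfloor A/2\rfloor$ questions grade $1/2$ and the others grade $0$. Let $N_t$ count the non-target draws before round $t$. Each raises the common target weight by at most $\alpha/(2M)$. The weights sum to zero, and $M(A-M)\ge2A^2/9$. So the target weight exceeds the average non-target weight by at most

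$$\frac{\alpha AN_t}{2M(A-M)}\le\lambda N_t,\qquad\lambda=3/B.$$

By Jensen's inequality, the odds of drawing a non-target are at least $e^{-\lambda N_t}$, so its probability is at least $\frac12e^{-\lambda N_t}$. With $n_t=\mathbb EN_t$, Jensen's inequality again gives $n_{t+1}\ge n_t+\frac12e^{-\lambda n_t}$. Hence $e^{\lambda n_{t+1}}\ge e^{\lambda n_t}+\lambda/2$, and

$$R_T=\frac{n_T}2\ge\frac B6\log\Big(1+\frac{3T}{2B}\Big).\qquad∎$$

Thus the worst-case average regret tends to zero **if and only if $T/\log A\to\infty$ and $\alpha T/A\to\infty$**. The choice $\alpha=A$ gives regret $O(\log(AT))$. Any $\alpha\ge A\log(eT)$ gives $O(\min\{T,\log A\})$. No algorithm does better, since the first lower bound does not use the update rule.

**The original convention.** Zhang and Goh omit the empty-set term at questions $1$ and $A$. Both lower bounds hold unchanged. Theorem 3.2, with the cost set to zero at the ends, bounds the regret from the other $A-2$ questions by $O(\Lambda)$.

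Each end question $a$ adds at most $1+\sqrt{2BT}$. To see this, let $S_t$ be the cost spent on $a$ before round $t$. A draw of $a$ has $D_t(a)\ge c(a)$. By Proposition B.1 and $e^x\ge1+x$, it raises the nondecreasing ratio $\pi_t(j)/\pi_t(a)$ by at least $c(a)/B$, where $j$ is a target. So $\pi_t(a)S_t\le B$, and

$$\mathbb E_t[S_{t+1}^2-S_t^2]\le2B+\pi_t(a)c(a).$$

Summing gives $(\mathbb ES_T)^2\le2BT+\mathbb ES_T$, which proves the claim. The criterion for vanishing average regret therefore also holds for the unmodified algorithm.

## 5 GENERALIZATION TO NOISY GRADES

A noisy grade can point away from the target, so C.2(1) may fail in a single sample. We first show that an ordering in the mean suffices with high probability. The argument is of the lock-in type used in stochastic approximation [2].

**Theorem 5.1 (Ordering in the mean).** *Let $f_w$ be continuous in $w$ and satisfy C.1, and put $h(w)=\sum_af_w(a)\nabla\pi_w(a)$. Let $w_{t+1}=w_t+\alpha_t\xi_t$, where $\mathbb E_t\xi_t=h(w_t)$ and $\|\xi_t\|_\infty\le1$. Let the steps $\alpha_t\in(0,1]$ be deterministic with $\sum_t\alpha_t=\infty$. There is $\eta>0$, depending only on $f$, such that $\pi_t(\mathcal A_*)\to1$ on an event of probability at least*

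$$1-2A\exp\Big(-\frac{\eta^2}{2\sum_t\alpha_t^2}\Big).$$

*If $f_w$ also satisfies C.2(2) at every $w$, then on this event $\rho_t\le128KA^2/(\sum_{s<t}\alpha_s-2)$ whenever the denominator is positive.*

*Proof.* Here $j$ denotes a target and $a$ a non-target, and $H_t,m_t$ refer to $f_{w_t}$. By (2) and continuity, there is $\gamma\in(0,1]$ such that $h_j(w)-h_a(w)\ge\gamma$ for all $j,a$ whenever $\|w\|_\infty\le\gamma$. Put $\eta=\gamma^2/4$ and $v_t=\sum_{s<t}\alpha_sh(w_s)$.

Each coordinate of $w_t-v_t$ is a martingale whose increments lie in predictable intervals of length $2\alpha_t$. By the maximal Azuma–Hoeffding inequality, $\sup_t\|w_t-v_t\|_\infty\le\eta$ with the stated probability. We work on this event.

Let $t_0$ be the first time with $\sum_{s<t_0}\alpha_s>\gamma$. Before $t_0$ we have $\|w_t\|_\infty\le\gamma$, so $v_{t_0}(j)-v_{t_0}(a)\ge\gamma^2$. Whenever $v_t(j)-v_t(a)\ge\gamma^2$, we have $w_t(j)-w_t(a)\ge\gamma^2/2$. Then (2) gives

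$$h_j(w_t)-h_a(w_t)\ge(1-e^{-\gamma^2/2})\,\pi_t(j)H_t\ge0.\tag{5}$$

By induction, these inequalities hold for all $t\ge t_0$.

Suppose $\sum_t\alpha_tH_t<\infty$. Then the target coordinates of $v_t$ are bounded above, and hence so are all its coordinates. They sum to zero, so $v_t$ and $w_t$ are bounded. Continuity bounds $H_t$ away from zero, a contradiction. Thus $\sum_t\alpha_tH_t=\infty$. At each $t\ge t_0$ some target has probability at least $1/A$, so some fixed $j$ has $\sum_t\alpha_t\pi_t(j)H_t=\infty$. By (5), $w_t(j)-w_t(a)\to\infty$ for every $a$, which proves convergence.

For the rate, assume $c\not\equiv0$ and set $\Psi_t=\sum_ac(a)e^{v_t(a)-\max_bv_t(b)}$. For $t\ge t_0$ the maximum is attained at a target $j$. Since $e^{2\eta}<2$, each exponential is within a factor $2$ of $\pi_t(a)/\pi_t(j)$, and $\pi_t(j)\ge1/(2A)$. Hence $\rho_t/2\le\Psi_t\le4A\rho_t$. Using (2) and $1-e^{-x}\ge x/2$ on $[0,1]$,

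$$\Psi_t-\Psi_{t+1}\ge\frac{\alpha_t}4\sum_ac(a)\pi_t(a)m_t(a)\ge\frac{\alpha_t\Psi_t^2}{64KA^2}.$$

So $1/\Psi_{t+1}\ge1/\Psi_t+\alpha_t/(64KA^2)$. Sum from $t_0$ and use $\sum_{s<t_0}\alpha_s\le2$. ∎

The update in Table 1 is linear in the grade, so its mean is the exact BPG gradient of the noise-free problem. The mean scores are continuous, and they satisfy C.1 because drawing a non-target gives it a positive gap. Theorem 5.1 therefore applies, with $K=4$ by Theorem 3.2(a).

The failure probability cannot be removed. This contrasts with ordinary policy gradient [9].

**Theorem 5.2 (Failure under noise).** *Let the grades be binary with all means in $(0,1)$, and let there be a unique target $z$ with $3\le z\le A-2$. For every bounded deterministic sequence of positive steps with $\sum_t\alpha_t=\infty$, Table 1 has $\pi_t(z)\to0$ with positive probability. This holds under either end convention.*

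The proof is in Appendix D. Noise can lift both neighbors of the target above it, and they then keep raising each other's weights. If instead $\sum_t\alpha_t<\infty$, the weights stay bounded and convergence fails surely.

Logarithmic dependence on $A$ can be restored by repeating questions. We borrow the use of a sequential sign test from probabilistic bisection [4]. Put $\ell=\log(2T^3)$. Present each drawn question repeatedly, until its first $n$ grades satisfy $|\sum_{i\le n}(g_i-G)|>\sqrt{n\ell/2}$. Then make one update of Table 1, with the sign of this sum in place of $g_t-G$.

**Corollary 5.3.** *For any grade distributions on $[0,1]$, the regret of this procedure over $T\ge2$ presentations is $O\big(\sqrt{(\log A+A/\alpha)\,T\log T}\big)$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every partial sum in every test is within $\sqrt{n\ell/2}$ of its mean. On this event all reported signs are correct, and a test at a target never stops. A test of length $n$ did not stop at $n-1$, so $(n-1)c(a)\le\sqrt{2(n-1)\ell}$. Its total cost is at most $3\sqrt{n\ell}$.

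Couple the draws with a noise-free run that has weight and cost $1$ at every non-target. Let $N$ count that run's draws before its first target. In that run $\rho_t$ is nonincreasing, and once $\rho_t\le1/2$ at most one further miss is expected before a hit. So (4) with $\varepsilon=1/2$ gives $\mathbb EN=O(\log A+B)$. On the good event at most $N$ tests have positive cost. The Cauchy–Schwarz and Jensen inequalities give regret at most $1+3\sqrt{T\ell\,\mathbb EN}$. ∎

## 6 DISCUSSION AND CONCLUSION

This paper turns the surrogate policy gradient theorem into a finite-time result for sampled updates. For noise-free difficulty adaptation, it determines the worst-case regret of BPG up to constants for every bank size, horizon and step size. Learning with $T\ll A$ is possible, and it requires a step size much larger than $A/T$.

The analysis does not need a total order. Suppose the questions lie on a $d$-dimensional grid, and each non-target reveals a coordinate direction in which the targets lie. Take as its better set everything strictly further in that direction, and as its worse set the rest. Then $\kappa\le2d$, so step size $A$ gives regret $O(d\log(AT))$.

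Two limitations remain. All results concern one free weight per action. Also, under general noise our guarantee for $T\ll A$ uses repeated questions. We do not know whether a preset step-size schedule achieves it with one noisy grade per update.

## APPENDIX

## A PROOF OF THEOREM 3.1

We use Proposition B.1, proved next. It shows that all targets have the same probability $p_t\ge1/A$, and that the ratios $o_t(a)=\pi_t(a)/p_t$ are nonincreasing and satisfy (6).

**Proof of (a).** Monotonicity follows from $\pi_t(\mathcal A_*)=|\mathcal A_*|/\sum_ao_t(a)$.

Suppose both conditions hold, and fix a non-target $a$. After the first round with $D_t(a)>0$, we have $o_t(a)\le1-\delta$ for some $\delta>0$. By (6), each later round lowers $\log o_t(a)$ by at least $\delta\alpha_tH_t/A$. So $o_t(a)\to0$.

Conversely, if a non-target has $D_t(a)=0$ for all $t$, then $o_t(a)=1$ and $\pi_t(a)\ge1/A$ forever. If $\sum_t\alpha_tH_t<\infty$, the target weight $\sum_{s<t}\alpha_sp_sH_s$ is bounded. It is the largest weight and the weights sum to zero, so all weights are bounded. In both cases convergence fails.

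**Proof of (b).** Consider the potential

$$\Phi_t=\sum_ac(a)o_t(a)=\rho_t/p_t.$$

It is nonincreasing, and $\Phi_0\le A$. By (6), $o_{t+1}(a)\le o_t(a)e^{-\alpha p_tm_t(a)}$. For $x\ge0$ and $m\in[0,1]$ we have $1-e^{-xm}\ge m(1-e^{-x})\ge mx/(1+x)$. Together with C.2(2), this gives

$$\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\frac{\alpha}{1+\alpha p_t}\cdot\frac{\rho_t^2}{K}.$$

When $\rho_t>0$, this rearranges to

$$\rho_t\le K\Big(\frac1{\Phi_t}+\frac{B}{A\rho_t}\Big)\mathbb E_t[\Phi_t-\Phi_{t+1}].$$

If $\rho_t>\varepsilon$, then $\Phi_t>\varepsilon$ and $A\rho_t\ge\max\{\Phi_t,A\varepsilon\}$. The factor in parentheses is then at most $\psi(\Phi_t)$, where

$$\psi(x)=\frac1{\max\{x,\varepsilon\}}+\frac B{\max\{x,A\varepsilon\}}.$$

Since $\psi$ is nonincreasing, on every path

$$\sum_t\psi(\Phi_t)(\Phi_t-\Phi_{t+1})\le\int_0^A\psi(x)\,dx=\log\frac{eA}\varepsilon+B\log\frac e\varepsilon.$$

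Taking expectations proves (4). For each $\varepsilon$, almost surely only finitely many rounds have $\rho_t>\varepsilon$, so $\rho_t\to0$.

Finally, let $B\ge1$. If $T\le B$, then $R_T\le T\le B\log(1+T/B)/\log2$. Otherwise take $\varepsilon=B/T$. The rounds with $\rho_t\le\varepsilon$ contribute at most $B$, so (4) gives $R_T=O\big(K(\log A+B\log(1+T/B))\big)$. Combining this with $R_T\le T$ gives $O(K\Lambda)$. ∎

## B PROOF OF PROPOSITION B.1

The fact that the targets remain the most probable actions is due to Zhang and Goh [11, Proposition B.1]. We need the following pathwise form.

**Proposition B.1.** *Under C.2(1), the weights sum to zero and all targets have the same probability $p_t\ge1/A$. The ratios $o_t(a)=\pi_t(a)/p_t$ lie in $(0,1]$, are nonincreasing, and satisfy*

$$\log\frac{o_t(a)}{o_{t+1}(a)}=\alpha_tp_t\big[(1-o_t(a))H_t+o_t(a)D_t(a)\big].\tag{6}$$

*Proof.* The increments in (1) sum to zero. Targets with equal weights receive equal increments, so they stay tied. Equation (6) is then (2). Its right side is nonnegative when $o_t(a)\le1$, and $o_0(a)=1$. By induction the ratios are nonincreasing. Hence $p_t$ is the largest probability, and $p_t\ge1/A$. ∎

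## C PROOF OF THEOREM 3.2 FOR LARGE STEPS

Let $B<1$. Replacing $y_t$ by $y_t/B$ and $\alpha$ by $A$ leaves the iterates unchanged. By Theorem 3.2(a), every cost $c'\le\min\{1,c/B\}$ therefore satisfies (4), with $K=2\kappa$ and with $1$ in place of $B$. Let $\mathcal S=\{a:c(a)\ge B\}$.

For the actions outside $\mathcal S$, take $c'=(c/B)\mathbf 1_{\mathcal A\setminus\mathcal S}$ and $\varepsilon=1/T$. Their contribution to $R_T$ is $O(\kappa B\log(AT))$.

For the actions in $\mathcal S$, let $Q_t=\sum_{a\in\mathcal S}o_t(a)$, and let $\tau$ be the first time with $Q_t\le1/2$. Before $\tau$ we have $\pi_t(\mathcal S)>1/(2A)$. Taking $c'=\mathbf 1_{\mathcal S}$ and $\varepsilon=1/(2A)$ bounds the expected number of draws from $\mathcal S$ before $\tau$ by $O(\kappa\log A)$.

From $\tau$ on, $o_t(a)\le1/2$ on $\mathcal S$. In the original scale, (3) gives $H_t\ge c(a_t)$, so (6) yields

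$$Q_{t+1}\le Q_t\,e^{-c(a_t)/(2B)}.$$

Once the cost incurred since $\tau$ reaches $2B\log T$, we have $\pi_t(\mathcal S)\le Q_t\le1/T$. The cost from $\tau$ up to that point is at most $2B\log T+1$. In the remaining rounds before $T$, at most one draw from $\mathcal S$ is expected.

Altogether $R_T=O(\kappa(\log A+B\log T))$. Since $\log T\le\log(1+T/B)$ and $R_T\le T$, this gives $O(\kappa\Lambda)$. ∎

## D PROOF OF THEOREM 5.2

Put $l=z-1$, $u=z+1$, $\bar\alpha=\sup_t\alpha_t$ and $\mu=\min\{\bar g_l-G,\,G-\bar g_u\}>0$. Below, $j$ ranges over $\{l,u\}$ and $k$ over all other questions. Define

$$\delta=\frac{\mu}{48A},\qquad\lambda=\frac{\mu}{96\bar\alpha},\qquad V_t=\sum_{j,k}e^{\lambda(w_t(k)-w_t(j))}.$$

The only property of the end convention that we use is $\|\xi_t\|_\infty\le1$.

**Small values of $V$ persist.** Suppose $V_t\le\delta^\lambda$, so that $\pi_t(k)\le\delta\pi_t(j)$ for all $j,k$. Write $h=\mathbb E_t\xi_t$. Draws outside $\{l,u\}$ contribute at most $A\delta$ in absolute value to each coordinate of $h$. Draws of $l$ contribute nothing to $h_l$, at least $\mu\pi_t(l)(1-A\delta)$ to $h_u$, and at most $\delta\pi_t(l)$ to $h_k$. Draws of $u$ behave symmetrically. Hence

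$$h_k\le2A\delta,\qquad h_u\ge\mu\pi_t(l)-2A\delta,\qquad h_l\ge\mu\pi_t(u)-2A\delta.$$

The likelier of $l,u$ has probability at least $1/3$. The terms of $V_t$ in which $j$ is the other one make up at least $V_t/2$. Therefore

$$\sum_{j,k}e^{\lambda(w_t(k)-w_t(j))}(h_k-h_j)\le\Big(4A\delta-\frac\mu6\Big)V_t=-\frac\mu{12}V_t.$$

Using $e^x\le1+x+x^2$ for $|x|\le2\lambda\alpha_t\le1$, we get

$$\mathbb E_tV_{t+1}\le\Big(1-\frac{\lambda\alpha_t\mu}{12}+4\lambda^2\alpha_t^2\Big)V_t\le\Big(1-\frac{\lambda\alpha_t\mu}{24}\Big)V_t.$$

Start from a state with $V\le\delta^\lambda/2$, and stop when $V$ first exceeds $\delta^\lambda$. The stopped process is a nonnegative supermartingale. By the maximal inequality, it never stops with probability at least $1/2$. Almost surely on that event, $V_t$ converges and $\sum_t\alpha_tV_t<\infty$. So $V_t\to0$, and $\pi_t(z)\le V_t^{1/\lambda}\to0$.

**Small values of $V$ are reachable.** Every finite sequence of questions and grades has positive probability, so it suffices to construct one that ends with $V\le\delta^\lambda/2$. Call $s_t=\alpha_t|g_t-G|$ the *length* of a round. Lengths are at most $\bar\alpha$ and have infinite sum. At an interior question, a round adds $s_t\pi_t(\cdot\mid X)$ to the weights on one side $X$, and lowers the other side by a total of $s_t$.

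We need a quantitative version of the winner-take-all effect described in [12]. Suppose the same set $X$ is raised in consecutive rounds, and one member initially leads the others by at least $d>0$. Put $q=(1-e^{-d})/A$. Each round increases the lead by at least $qs_t$. After total length $\sigma$, every other member therefore has conditional probability at most $e^{-q\sigma}$. Its total gain is at most $e^{q\bar\alpha}/q$, and the leader receives the rest.

Fix $S\ge A$. Below, $C$ denotes a sufficiently large constant independent of $S$.

1. Draw $u$ once, with grade $0$. Now $u$ strictly leads $\mathcal U_z$.
2. Draw $z$ with grade $1$ until $w(u)>w(z)$. This takes finitely many rounds, since $u$ gains at least $s_t/A$ per round and $w(z)$ is fixed. Now $u$ strictly leads $\mathcal U_l$, and questions $1,\dots,l$ are still tied.
3. Draw $l$ with grade $1$ for a total length in $[2S,2S+\bar\alpha]$. Then $w(u)\ge2S-C$, and all other weights are at most $C$. The questions below $l$ have fallen equally, so $l$ leads $\mathcal L_z$ by at least $1$.
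4. Draw $z$ with grade $0$ for a total length in $[S,S+\bar\alpha]$. Then $w(l),w(u)\ge S-C$, and all other weights are at most $C$.

At the end, $V\le2Ae^{-\lambda(S-2C)}$. This is below $\delta^\lambda/2$ for large $S$. ∎
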